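# A Safeguarded Quasi-Newton Algorithm with Asymptotically Polylogarithmic Complexity for Lipschitz Objectives Definable in Any O-minimal Structure

Claude

*Autonomous unpublished manuscript*

**Abstract** The BFGS gradient sampling algorithm of Curtis and Que is extended by safeguards that add a fixed number of evaluations to each iteration. For every locally Lipschitz objective on $\mathbb R^n$, with probability one, either the objective values tend to $-\infty$, or the sampling radius vanishes and every cluster point is a local minimizer. The main result is a rate. If the objective is also definable in some o-minimal structure and the iterates are bounded, then with probability one the objective value comes within $\eta$ of its limit after $O(\log^{5n}(1/\eta))$ evaluations. The hidden constant depends on the objective and on the run. No convexity, growth condition, genericity or subanalyticity is assumed. The proof replaces partial minimization by an operation that preserves definability and Hölder continuity and can be evaluated from polylogarithmically many function values.

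**Keywords** nonsmooth optimization, nonconvex optimization, quasi-Newton methods, gradient sampling, o-minimal structures, oracle complexity

**Mathematics Subject Classification** 03C64 · 49J52 · 65K05 · 90C26 · 90C60

## 1 Introduction

We study the minimization of a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ that is accessible only through its values and gradients. For this problem, Curtis and Que [9] combine the BFGS method with the gradient sampling (GS) strategy of [4, 19]. They assume that $f$ is continuously differentiable on an open dense set. (GS analyses also need this set to have full measure; see [3].) Their main result [9, Theorem 3.1] concerns an infinite run. With probability one, either $f(x_k)\to-\infty$, or the sampling radius vanishes and all cluster points are Clarke stationary. It gives no rate.

Two kinds of rates have been obtained since. The first holds for all Lipschitz functions and is polynomial. A $(\delta,\eta)$-Goldstein stationary point can be found with $\tilde O(\delta^{-1}\eta^{-3})$ evaluations [11, 28], or with $\tilde O(n\delta^{-1}\eta^{-2})$ evaluations [11]. A lower bound matching the former, for zero-respecting methods in high dimension, is proved in [21].

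The second kind is much faster but requires a well-behaved minimizer. The closest result to ours is due to Davis and Jiang [10]. They obtain accuracy $\eta$ in $O(\log^3(1/\eta))$ evaluations under quadratic growth and a smooth substructure, conditions that hold for generic semialgebraic problems. Related growth conditions appear in [20, 23]. Superlinear rates are known for sharp problems with known optimal value [5], and for certain finite max-functions when higher derivatives are available [17, 24]. At degenerate minimizers the usual tool is the Kurdyka–Łojasiewicz inequality, which gives only polynomial rates once its exponent exceeds $1/2$ [1]. See also [6] for the subgradient method.

We show that tameness alone is enough for a polylogarithmic bound. Our algorithm has the following properties with probability one (Theorem 3.1).

- For every locally Lipschitz $f$, the conclusion of [9, Theorem 3.1] holds, and the cluster points are local minimizers.
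- If $f$ is also definable in an o-minimal structure and the iterates are bounded, then $f(x_k)-\lim_i f(x_i)\le\exp(-ck^{1/(5n)})$ for some $c>0$ and all large $k$.

The second statement is the contribution of this paper. To our knowledge, no polylogarithmic bound has been published for this class. The class contains all locally Lipschitz subanalytic functions, and also functions built from terms such as $|s|^{\sqrt2}$, $e^{-1/s^2}$ and $|t|\log(1+e^{s/|t|})$. Its minimizers may be nonisolated and flat to infinite order, so neither Łojasiewicz exponents nor Puiseux expansions need exist. The algorithm is not told the structure. Where the specialized methods above apply, their rates are generally better than ours.

The rate comes from a new subroutine, called the box search, and not from the BFGS steps. It eliminates one variable at a time, as classical nested schemes do [27]. Two obvious ways of doing so fail. Exact minimization over a variable preserves definability, but it is expensive because a minimum can hide in a narrow well. Bisection is cheap, but the local minimum it selects need not depend definably on the remaining variables, so the next level loses its structure. We construct an elimination operator that is both cheap and definable. Its value is never below the minimum, and it equals the minimum on the line through the minimizer being sought.

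Several ingredients are borrowed. The selection rule in §2.2 is a one-dimensional sieve from mathematical morphology [2], where applying a monotone set operation level by level is also standard. Our use of it resembles local monotonicity reconstruction [25]. Unknown constants are handled by interleaving searches, following Levin [22]. Local minimality follows from the classical random search argument [26]; see [18] for a recent use of exploratory steps in nonsmooth optimization.

In §2 we describe the algorithm and prove the properties of its subroutines. The convergence analysis is in §3, and §4 discusses limitations.

### Notation and definitions

Norms are Euclidean for vectors and uniform for functions. The closed ball of radius $\epsilon$ about $x$ is $\mathbb B_\epsilon(x)$, and $t_+:=\max\{t,0\}$. We write $\partial f$ for the Clarke subdifferential and $\partial_\epsilon f(x):=\operatorname{cl}\operatorname{conv}\partial f(\mathbb B_\epsilon(x))$. Arithmetic is exact, and cost is measured in evaluations of $f$ and $\nabla f$.

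An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^d$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. The sets in the collection, and the functions whose graphs belong to it, are *definable*. One such structure contains the exponential and all restricted analytic functions [13]. We use three standard facts [8, 12, 14].

- **(D1)** Anything described by a first-order formula in definable objects is definable. This includes suprema and derivatives.
- **(D2)** The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.
- **(D3)** Apart from finitely many points, the domain of a definable function of one variable splits into finitely many open intervals on which the function is $C^1$ and either constant or strictly monotone.

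## 2 Algorithm Description

The following assumption is in force whenever the main algorithm is discussed.

**Assumption 2.1** *The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz.*

The rate requires one more.

**Assumption 2.2** *The restriction of $f$ to each compact box is definable in some o-minimal structure.*

A *label* is a tuple $(Q,K_1,\dots,K_n,N)$. Here $Q=I_1\times\dots\times I_n$ is a closed box with rational vertices and side lengths in $(0,1]$, and the other entries are positive integers. There are countably many labels. Each determines a box search, defined in §2.5, that evaluates $f$ at an infinite sequence of points of $Q$.

**Table 2.1** Parameters of the algorithm

| Parameter | Range | Role |
|---|---|---|
| $\nu$ | $(0,\infty)$ | Tolerance in the stationarity test |
| $\psi$ | $(0,1)$ | Factor by which the sampling radius shrinks |
| $\rho$ | $(0,\infty)$ | Exploration radius |
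| $B$ | $\mathbb N$ | Evaluations per iteration for quasi-Newton steps |
| $\pi$ | distribution giving every label positive mass | Schedule for the box searches |

### 2.1 Main algorithm

Each iteration produces three trial points. A point $y$ is *acceptable* in iteration $k$ if

$$f(y)\le f(x_k)-\tfrac12\nu\epsilon_k\|y-x_k\|\qquad\text{or}\qquad\|y-x_0\|\le1/\epsilon_k.\tag{2.1}$$

In particular, $x_k$ is acceptable.

**Algorithm 1** BFGS Gradient Sampling with Box Search

1. Choose $x_0\in\mathbb R^n$ and $\epsilon_0>0$. Set $k\leftarrow0$.
2. Compute a quasi-Newton trial point $x_k^B$ using at most $B$ evaluations.
3. Draw $x_k^E$ uniformly from $\mathbb B_\rho(x_k)$.
4. Draw a label from $\pi$, conditioned on $x_k\in Q$. Start or resume its box search, and suspend it after one evaluation of $f$. Call the evaluated point $x_k^S$.
5. Let $x_{k+1}$ minimize $f$ over the acceptable points in $\{x_k,x_k^B,x_k^E,x_k^S\}$.
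6. Evaluate $\nabla f$ at $n+1$ independent uniform points of $\mathbb B_{\epsilon_k}(x_k)$. If the convex hull of these gradients meets $\mathbb B_{\nu\epsilon_k}(0)$, set $\epsilon_{k+1}\leftarrow\psi\epsilon_k$. Otherwise set $\epsilon_{k+1}\leftarrow\epsilon_k$.
7. Set $k\leftarrow k+1$ and go to Step 2.

Step 2 is meant to consist of iterations of the method in [9], stopped when the budget is spent. The analysis allows any measurable rule that uses only past information and its own random draws. If $B$ is large, most evaluations can be spent on these steps. The gradients in Step 6 exist with probability one by Rademacher's theorem. An iteration uses at most $B+n+4$ evaluations.

### 2.2 Selection of a switch point

We first need a definable substitute for bisection.

Let $S\subseteq[0,1]$ be a finite union of points and intervals. Color $(-\infty,0)\cup S$ black and the rest of $\mathbb R$ white, ignoring finite sets. The color changes at an odd number of *switch points*, all in $[0,1]$. The open intervals into which they divide $\mathbb R$ are *runs*. To *flip* a bounded run is to reverse its color, which deletes its two endpoints from the switch points.

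Repeatedly flip a shortest bounded run. Break ties in favor of black runs, and then in favor of the leftmost run. Let $R(S)$ be the last remaining switch point. Then $R(\emptyset)=0$ and $R([0,a])=a$. A surviving switch point keeps the colors on its two sides, so

$$R(S)\text{ is }0\text{ or the right endpoint of a nondegenerate interval contained in }S.\tag{2.2}$$

For a given number of switch points, $R$ is a semialgebraic function of their positions.

**Lemma 2.3** *If $S\subseteq S'$ up to a finite set, then $R(S)\le R(S')$.*

*Proof* For $r>0$, let $\mathcal M_r$ be the operation that first whitens all black runs of length at most $r$, and then blackens all white runs of length at most $r$. Both halves preserve inclusion of black sets.

Suppose that all bounded runs have length at least $r$. Flipping a run of length $r$ creates a longer run of the opposite color and leaves the other runs of its own color unchanged. Hence $\mathcal M_r$ performs exactly the flips of length $r$ prescribed by the rule, and afterwards all runs are longer than $r$.

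List in increasing order all lengths flipped in computing $R(S)$ or $R(S')$. The corresponding operations $\mathcal M_r$, applied in that order, carry both colorings to their final states. They preserve inclusion. □

The next lemma shows that a run has no effect at all on $R$ if it is thin relative to its distance from the switch points that matter.

**Lemma 2.4** *Let $\beta=4^{-J-2}$ with $J\in\mathbb N$. Let $\tilde A$ be a coloring with set of switch points $Z$. Suppose that a coloring $A$ differs from $\tilde A$ exactly on at most $J$ bounded runs of $A$, called islands, and that each island $I$ satisfies $|I|\le\beta\operatorname{dist}(I,Z)$. Then the rule selects the same point for $A$ and $\tilde A$.*

*Proof* We apply the rule to $A$ and copy some of the flips in $\tilde A$. We maintain the hypothesis for the current colorings with $\beta$ replaced by $b=4^j\beta$, where $j$ counts the mergers of islands so far. Since $j\le J$, we have $b\le1/16$. The switch points of $A$ are the points of $Z$ together with the endpoints of the islands.

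Let $G$ be the next run flipped in $A$, and let $r=|G|$. Every island has length at least $r$, and so lies at distance greater than $r$ from $Z$. Thus $G$ cannot join an island to a point of $Z$. Three cases remain.

*Case 1: both endpoints of $G$ lie in $Z$.* Then $G$ is a run of $\tilde A$. Any run of $\tilde A$ of length at most $r$ contains no island, so it is also a run of $A$, with the same color. Hence the rule chooses $G$ in $\tilde A$ too. Flip it in both colorings. The islands are unchanged, and their distances from $Z$ do not decrease.

*Case 2: $G$ is an island.* The flip removes it.

*Case 3: $G$ is the gap between islands $I$ and $I'$, with $|I|\ge|I'|$.* The flip merges them into an island $I''$ with

$$|I''|\le3|I|\qquad\text{and}\qquad\operatorname{dist}(I'',Z)\ge(b^{-1}-2)|I|.$$

Therefore $|I''|\le4b\operatorname{dist}(I'',Z)$.

At the end $A$ has one switch point, so no island remains and the colorings coincide. Every flip made in $\tilde A$ followed the rule. □

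**Lemma 2.5** *Divide $[0,1]$ into $M$ equal cells. If $S$ is a union of cells with at most $J$ switch points, then $R(S)$ can be computed by inspecting the colors of at most $q=\lceil C_J\log(2M)\rceil$ cells, where $C_J$ depends only on $J$.*

*Proof* Measure length in cells and extend the grid to $\mathbb R$. A cell is *known* if it has been inspected or lies outside the original interval. A switch point is *found* if both adjacent cells are known. With $\beta$ as in Lemma 2.4, set

$$d_0=0,\qquad d_{i+1}=d_i+1+\lfloor\beta d_i\rfloor.$$

Perform the following operations until neither applies.

1. If a maximal block of unknown cells has neighbors of different colors, find a new switch point by bisection.
2. For a newly found switch point $z$, inspect the unknown cells at distances $d_0,d_1,\dots$ from $z$, on both sides.

Each operation is performed at most $J$ times. Since $d_{i+1}\ge\max\{d_i+1,(1+\beta)d_i\}$, the bound on inspections follows.

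Give each remaining unknown block the common color of its two neighbors. This defines a coloring $\tilde A$ whose switch points are the found ones. The true coloring differs from $\tilde A$ on at most $J$ of its own runs, each contained in an unknown block.

Let $I$ be such a run and $z$ a found point. For some $i$, the run $I$ lies between the known cells at distances $d_i$ and $d_{i+1}$ from $z$. Thus $|I|\le\beta d_i\le\beta\operatorname{dist}(I,z)$. By Lemma 2.4, applying the rule to $\tilde A$ gives $R(S)$. □

### 2.3 A stable substitute for a fixed point

For a continuous definable function $u:[0,1]\to\mathbb R$, set

$$r_u(\theta):=R(\{u>\theta\}),\qquad\Phi(u):=\sup\{\theta\in[0,1]:r_u(\theta)\ge\theta\}.$$

By Lemma 2.3, $r_u$ is nonincreasing. The set in the supremum is therefore an interval containing $0$. Also $\Phi(0)=0$.

**Lemma 2.6** *Let $u,\tilde u$ be continuous and definable, and let $\theta\in[0,1]$.*

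*(a) If $u\le\tilde u+\eta$ with $\eta\ge0$, then $\Phi(u)\le\Phi(\tilde u)+\eta$.*

*(b) If $u>\theta$ on $[0,\theta)$, then $\Phi(u)\ge\theta$. If $u\le\theta$ on $(\theta,1]$, then $\Phi(u)\le\theta$.*

*(c) If $u>\theta$ on $(a,3a)$, where $0<a\le1/3$ and $\theta\le3a$, then $\Phi(u)\ge\theta$.*

*(d) If $s\ge1$ and $0\le su(y)\le\tilde u(y)\le y$ for all $y$, then $\Phi(\tilde u)\ge s\Phi(u)$.*

*(e) For a definable family of continuous functions $u_t$, the map $t\mapsto\Phi(u_t)$ is definable.*

*Proof* We use Lemma 2.3 throughout.

(a) If $r_u(t)\ge t\ge\eta$, then $r_{\tilde u}(t-\eta)\ge r_u(t)\ge t-\eta$.

(b) In the first case, $r_u(\theta)\ge R([0,\theta])=\theta$. In the second, $r_u(t)\le\theta<t$ for all $t>\theta$.

(c) For the set $(a,3a)$, the white run $(0,a)$ is flipped first. Hence $r_u(\theta)\ge3a\ge\theta$.

(d) Let $0<t<\Phi(u)$. Then $r_{\tilde u}(st)\ge r_u(t)>0$. Since $\{\tilde u>st\}\subseteq(st,1]$, property (2.2) gives $st<r_{\tilde u}(st)\le1$. Thus $\Phi(\tilde u)\ge st$.

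(e) By (D2), the sets $\{u_t>\theta\}$ have a bounded number of switch points. These points are definable functions of $(t,\theta)$, and $R$ is semialgebraic in them. Apply (D1). □

**Lemma 2.7** *Let $u$ be definable with $|u(y)-u(y')|\le\Lambda|y-y'|^{1/N}$, where $\Lambda\ge1$. Suppose that every set $\{u>\theta\}$ has at most $N$ components. For $\eta\in(0,1/2]$, a point of $[0,1]$ within $\eta$ of $\Phi(u)$ can be computed deterministically from at most $C\log^2(\Lambda/\eta)$ values of $u$, each accurate to $(\eta/\Lambda)^C$. The constant $C$ depends only on $N$.*

*Proof* Let $\tau=\eta/3$ and $M=\lceil(\Lambda/\tau)^N\rceil$. For a level $t$, let $S_t$ be the union of those of the $M$ cells at whose midpoints $u>t$. It has at most $2N+1$ switch points, and

$$\{u>t+\tau\}\subseteq S_t\subseteq\{u>t-\tau\}.$$

Let $q=O(\log(\Lambda/\eta))$ be the bound of Lemma 2.5 for $J=2N+1$.

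Given $\theta\in[0,1]$, we compute $R(S_t)$ for some $t\in[\theta,\theta+\tau]$, choosing $t$ as we go. Keep an interval of levels, initially $[\theta,\theta+\tau]$. To inspect a cell, obtain $u$ at its midpoint with error at most $\tau3^{-q-1}$.

- If the result is at least the center of the interval, answer "black" and keep the lowest third of the interval.
- Otherwise answer "white" and keep the highest third.

During the first $q$ inspections, the error is less than one sixth of the length of the current interval. All answers are therefore correct for every level that remains. So the procedure of Lemma 2.5 stops within $q$ inspections, and its output $r$ satisfies

$$r_u(\theta+2\tau)\le r\le r_u(\theta-\tau).$$

If $r\ge\theta$, then $\Phi(u)\ge\theta-\tau$. If $r<\theta$, then $\Phi(u)\le\theta+2\tau$.

Bisection in $\theta$ with this test maintains an interval $[a,b]\subseteq[0,1]$ with $a-\tau\le\Phi(u)\le b+2\tau$. After $O(\log(1/\eta))$ tests, $b-a\le\tau$, and we return $a$. Finally, $\tau3^{-q-1}\ge(\eta/\Lambda)^C$ for a suitable $C$. □

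### 2.4 Elimination of one variable

Fix a positive integer $K$. A function $g:[0,1]\to[-K,K]$ is *$K$-admissible* if it is definable and $|g(y)-g(y')|\le K|y-y'|^{1/K}$. Write $g_*:=\min g$. Such a function is a *$K$-valley* if it has a minimizer $y_*$ such that $g$ is nondecreasing on $[y_*,1]$ and

$$g(y')-g(y)\ge K^{-1}(g(y)-g_*)(y-y')\qquad\text{for }0\le y'\le y\le y_*.\tag{2.3}$$

Let $g$ be $K$-admissible, and extend it by constants on both sides of $[0,1]$. For $\lambda\in(0,1]$, put $h=(\lambda/K)^K$ and $\sigma=(\lambda/K)^{K+1}$, and define

$$u_{g,\lambda}(y):=\frac{g(y-h)-g(y+h)}{\sigma},\qquad v_g(\lambda):=g\big(\Phi(u_{g,\lambda})\big).$$

The number $v_g(\lambda)$ is the outcome of a line search at resolution $\lambda$.

**Lemma 2.8** *If $g$ is a $K$-valley, then $g_*\le v_g(\lambda)\le g_*+2\lambda$.*

*Proof* Let $a\le y_*$ be the least point of $[0,1]$ with $g(a)\le g_*+\lambda$. For $0\le y<a-h$, apply (2.3) to the points $\max\{y-h,0\}$ and $y+h$. This gives $u_{g,\lambda}(y)\ge\lambda h/(K\sigma)=1$. For $y>y_*+h$, we have $u_{g,\lambda}(y)\le0$.

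By Lemma 2.6(b), $\Phi(u_{g,\lambda})\in[a-h,y_*+h]$. Inequality (2.3) makes $g$ nonincreasing on $[0,y_*]$, so $g\le g_*+\lambda$ on $[a,y_*]$. The claim follows because $Kh^{1/K}=\lambda$. □

For general $g$, the limit of $v_g(\lambda)$ as $\lambda\to0$ can depend on arbitrarily fine features. We therefore combine the resolutions, giving little weight to the fine ones. For $c\in[-K,K]$, define

$$\chi^\pm_{g,c}(\lambda):=\frac{\lambda^3}{2K}\big(\pm(v_g(\lambda)-c)-2\lambda\big)_+,\qquad\chi^\pm_{g,c}(0):=0.$$

Then $0\le\chi^\pm_{g,c}(\lambda)\le\lambda^3\le\lambda$.

These functions are uniformly Hölder continuous. To see this, let $g,\tilde g$ be $K$-admissible, let $0<\lambda\le\lambda'\le1$, and put $e=\|g-\tilde g\|+\lambda'-\lambda$. Let $h',\sigma'$ correspond to $\lambda'$. With constants $C_K$ depending only on $K$,

$$\|u_{g,\lambda}-u_{\tilde g,\lambda'}\|\le\frac{2\|g-\tilde g\|+2K|h-h'|^{1/K}}{\sigma}+2K\Big|\frac1\sigma-\frac1{\sigma'}\Big|\le C_K\lambda^{-K-2}e^{1/K}.$$

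Lemma 2.6(a) and $(K+2)/K\le3$ give $|v_g(\lambda)-v_{\tilde g}(\lambda')|\le C_K\lambda^{-3}e^{1/K^2}$. Consequently,

$$|\chi^\pm_{g,c}(\lambda)-\chi^\pm_{\tilde g,c}(\lambda')|\le C_K\big(\|g-\tilde g\|+|\lambda-\lambda'|\big)^{1/K^2}.\tag{2.4}$$

This also holds for $\lambda=0$. We may now define

$$D_g(c):=\Phi(\chi^+_{g,c})-\Phi(\chi^-_{g,c}).$$

Call an integer $N\ge K^2$ a *bound* for $g$ if every strict superlevel set of each of the functions $u_{g,\lambda}$, $v_g$ and $\chi^\pm_{g,c}$ has at most $N$ components. By Lemma 2.6(e) and (D2), every definable family of $K$-admissible functions has a common bound.

**Lemma 2.9** *If $g$ is $K$-admissible with bound $N$, then $D_g$ is continuous and*

$$D_g(c)-D_g(c')\ge\kappa(c'-c)^5\qquad\text{for }-K\le c<c'\le K,\tag{2.5}$$

*where $\kappa=4\cdot27^{-2N-1}(24K)^{-5}$.*

*Proof* By Lemma 2.6(a), $H(c):=\Phi(\chi^+_{g,c})$ is continuous and nonincreasing, and $L(c):=\Phi(\chi^-_{g,c})$ is continuous and nondecreasing. Put

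$$d=c'-c,\qquad c_1=c+\tfrac d3,\qquad\bar c=c+\tfrac d2,\qquad c_2=c+\tfrac{2d}3,\qquad\lambda_0=\frac d{24K}.$$

The set $\{v_g>\bar c\}$ has at most $2N$ boundary points in $(0,1)$. Hence one of the $2N+1$ intervals $(3^{-i-1}\lambda_0,3^{-i}\lambda_0)$, $0\le i\le2N$, contains none. Call it $(a,3a)$, and let $\theta=a^3\lambda_0\ge27^{-2N-1}\lambda_0^4$. On this interval, $2\lambda\le d/12$.

Suppose first that $v_g>\bar c$ on $(a,3a)$. There $v_g-c_1-2\lambda\ge d/12$, so $\chi^+_{g,c_1}>\theta$. Lemma 2.6(c) gives $H(c_1)\ge\theta$.

For $0\le t\le2K$, we have $t+d/3\ge(1+4\lambda_0)t$. Therefore $\chi^+_{g,c}\ge(1+4\lambda_0)\chi^+_{g,c_1}$. By Lemma 2.6(d),

$$D_g(c)-D_g(c')\ge H(c)-H(c_1)\ge4\lambda_0\theta\ge\kappa d^5.$$

Otherwise $v_g\le\bar c$ on $(a,3a)$. The same argument gives $L(c_2)\ge\theta$ and $L(c')-L(c_2)\ge4\lambda_0\theta$, which again yields (2.5). □

The function $\chi^-_{g,c}$ vanishes identically for $c=\min g$, and $\chi^+_{g,c}$ does so for $c=\max g$. Hence $D_g(\min g)\ge0\ge D_g(\max g)$. We define the elimination operator by

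$$T_K(g):=\text{the unique zero of }D_g.$$

**Lemma 2.10** *Let $g,\tilde g$ be $K$-admissible with bound $N$. Below, $C\ge1$ depends only on $K$ and $N$.*

*(a) $T_K(g)\ge\min g$, with equality if $g$ is a $K$-valley.*

*(b) $|T_K(g)-T_K(\tilde g)|\le C\|g-\tilde g\|^{1/(5K^2)}$.*

*(c) For a definable family of $K$-admissible functions $g_t$, the map $t\mapsto T_K(g_t)$ is definable.*

*(d) For $\eta\in(0,1/2]$, a deterministic routine depending only on $(K,N,\eta)$ computes $T_K(g)$ to accuracy $\eta$. It requests at most $C\log^5(1/\eta)$ values of $g$, each to accuracy $\eta^C$.*

*Proof* (a) The zero lies in $[\min g,\max g]$. For a valley, Lemma 2.8 gives $\chi^\pm_{g,g_*}\equiv0$, so $D_g(g_*)=0$.

(b) Let $\tilde c=T_K(\tilde g)$. By (2.5), (2.4) and Lemma 2.6(a),

$$\kappa|T_K(g)-\tilde c|^5\le|D_g(\tilde c)|=|D_g(\tilde c)-D_{\tilde g}(\tilde c)|\le2C_K\|g-\tilde g\|^{1/K^2}.$$

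(c) This follows from Lemma 2.6(e) and (D1).

(d) Bisect $[-K,K]$, evaluating $D_g$ to accuracy $\kappa(\eta/2)^5$. By (2.5), a nonnegative result at $c$ implies $T_K(g)\ge c-\eta/2$, and a negative result implies $T_K(g)\le c+\eta/2$. So $O(\log(1/\eta))$ values of $D_g$ suffice.

By (2.4) and Lemma 2.7, each value of $D_g$ requires $O(\log^2(1/\eta))$ values of $\chi^\pm_{g,c}$, to an accuracy $e=\eta^{O(1)}$. If $\lambda\le e$, we may return $0$ for $\chi^\pm_{g,c}(\lambda)$. Otherwise, compute $\Phi(u_{g,\lambda})$ to accuracy $(e/(2K))^K$, and request $g$ at the resulting point to accuracy $e/2$. This gives $v_g(\lambda)$, and hence $\chi^\pm_{g,c}(\lambda)$, to accuracy $e$.

For $\lambda>e$, the function $u_{g,\lambda}$ has Hölder constant $2K/\sigma\le\eta^{-O(1)}$. Lemma 2.7 therefore computes $\Phi(u_{g,\lambda})$ from $O(\log^2(1/\eta))$ values of $g$ of accuracy $\eta^{O(1)}$. Multiplying the three counts proves the claim. □

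We stop each call of the procedure in Lemma 2.5 after $q$ inspections, returning $0$ if it has not finished. The routine in (d) then terminates within its stated budget even when $K$ and $N$ are unsuitable for $g$.

### 2.5 Box search

Fix a label, and let $\ell_i$ be the increasing affine bijection from $[0,1]$ onto $I_i$. We define routines $E_i(t,\eta)$ for $t\in I_1\times\dots\times I_i$ by downward recursion.

- $E_n(t,\eta)$ returns $f(t)$.
- $E_{i-1}(t,\eta)$ runs the routine of Lemma 2.10(d) with parameters $(K_i,N,\eta)$. A request for $g(y)$ to accuracy $\eta'$ is answered by $E_i((t,\ell_i(y)),\eta')$.

**Algorithm 2** Box Search

For $j=0,1,2,\dots$, perform *round $j$*: evaluate $f$ at the center of $Q$, and then run $E_0(\eta_j)$ with $\eta_j=2^{-2^j}$.

Each level of the recursion raises the accuracy to a fixed power. Round $j$ therefore makes at least one and at most $C\,2^{5nj}$ evaluations, where $C$ depends only on the label. The main algorithm uses the evaluated points and ignores the number returned by $E_0$.

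## 3 Global Convergence Analysis

This section proves the following result.

**Theorem 3.1** *Under Assumption 2.1, with probability one, Algorithm 1 is well defined and the following statements hold.*

*(a) Either $f(x_k)\to-\infty$, or $\epsilon_k\to0$ and every cluster point of $\{x_k\}$ is a local minimizer of $f$, and hence Clarke stationary.*

*(b) Suppose also that Assumption 2.2 holds and that $\{x_k\}$ is bounded. Let $f_*=\lim_kf(x_k)$. Then there is a constant $c>0$, depending on $f$ and the run, such that for all large $k$,*

$$f(x_k)-f_*\le\delta_k^2\quad\text{and}\quad\operatorname{dist}(0,\partial_{\delta_k}f(x_k))\le\delta_k,\qquad\text{where }\delta_k=\exp(-ck^{1/(5n)}).$$

*In particular, $f(x_k)-f_*\le\eta$ after $O(\log^{5n}(1/\eta))$ evaluations, as $\eta\to0$.*

The sequence $\{f(x_k)\}$ is nonincreasing. So the iterates are bounded whenever $\{x:f(x)\le f(x_0)\}$ is bounded.

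We begin with the deterministic core of the proof, which needs only Hölder continuity.

**Lemma 3.2** *Let $\bar x$ be a local minimizer of a function $f$ that is definable and Hölder continuous near $\bar x$. Then there is a label with $\bar x\in\operatorname{int}Q$ such that, for every $j$, round $j$ of its box search evaluates a point $y$ with $f(y)\le f(\bar x)+2\eta_j$.*

*Proof* Write $\bar f=f(\bar x)$. Choose a closed cube $U=U_1\times\dots\times U_n$ centered at $\bar x$, of side at most one, on which $f$ is definable, Hölder continuous and at least $\bar f$. For $m\in P:=[\bar f,\max_Uf]$ and $x\in U$, put

$$w_n(m,x):=\max\{f(x),m\}.$$

The parameter $m$ will let us pass from an accurate value to a good point.

For $i=n,\dots,0$, we construct definable Hölder continuous functions $w_i$ on $P\times U_1\times\dots\times U_i$ such that

$$w_i(m,t)\ge m\quad\text{for all }(m,t),\qquad w_i(\bar f,\bar x^1,\dots,\bar x^i)=\bar f.\tag{3.1}$$

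The function $w_n$ has these properties. Suppose that $w_i$ has them, with $i\ge1$. Then

$$p(s):=w_i(\bar f,\bar x^1,\dots,\bar x^{i-1},s)$$

is continuous, definable and minimal at $\bar x^i$. Apply (D3) to $p$ and $p'$. This gives rationals $a<\bar x^i<b$ in $U_i$ such that $p$ is nondecreasing on $[\bar x^i,b]$, while on $[a,\bar x^i)$ it is either constant or $C^1$ with a negative monotone derivative. Set $I_i=[a,b]$, $g=p\circ\ell_i$ and $y_*=\ell_i^{-1}(\bar x^i)$.

We check (2.3). The function $g$ is convex or concave on $[0,y_*]$. If it is convex, which includes the constant case, then for $y'<y<y_*$,

$$\frac{g(y')-g(y)}{y-y'}\ge\frac{g(y)-g_*}{y_*-y}\ge g(y)-g_*.$$

Otherwise $g'\le g'(0)<0$ on $[0,y_*)$, and (2.3) holds once $K\ge(g(0)-g_*)/|g'(0)|$.

We can therefore choose $K_i$ so large that $g$ is a $K_i$-valley and all the functions

$$g_{m,t}(y):=w_i(m,t,\ell_i(y)),\qquad(m,t)\in P\times U_1\times\dots\times U_{i-1},$$

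are $K_i$-admissible. They form a definable family, so they have a common bound $N_i$. Define

$$w_{i-1}(m,t):=T_{K_i}(g_{m,t}).$$

By Lemma 2.10(a)–(c), this function is definable, is Hölder continuous and satisfies (3.1). This completes the construction.

Take the label formed by these $I_i$ and $K_i$, with $N=\max_iN_i$. Fix $m\in P$, and suppose that the routines $E_i$ are run on $\max\{f,m\}$ in place of $f$. By Lemma 2.10(d) and downward induction, $E_i(t,\eta)$ returns a number within $\eta$ of $w_i(m,t)$.

Now consider round $j$ for $f$ itself. Let $z$ be the output of $E_0(\eta_j)$, and let $m\in P$ be the least value of $f$ seen in the round. Since $f=\max\{f,\bar f\}$ on $Q$,

$$z\le w_0(\bar f)+\eta_j=\bar f+\eta_j.$$

The functions $f$ and $\max\{f,m\}$ agree at every point evaluated in the round. The routine is deterministic, so it also returns $z$ when run on $\max\{f,m\}$. Hence

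$$z\ge w_0(m)-\eta_j\ge m-\eta_j.$$

Thus $m\le\bar f+2\eta_j$. □

For the random steps we use Lévy's conditional Borel–Cantelli lemma [15]: almost surely, an adapted sequence of events occurs infinitely often if the sum of its conditional probabilities diverges. Let $\epsilon_\infty:=\lim_k\epsilon_k$.

**Lemma 3.3** *With probability one, every cluster point $\bar x$ of $\{x_k\}$ satisfies*

$$f(\bar x)\le f(x)+\tfrac12\nu\epsilon_\infty\|x-\bar x\|\qquad\text{whenever }\|x-\bar x\|<\rho.\tag{3.2}$$

*Proof* Consider open balls $V,V'$ with rational centers and radii such that $V'\subseteq\mathbb B_\rho(y)$ for all $y\in V$. When $x_k\in V$, the conditional probability that $x_k^E\in V'$ is a positive constant. There are countably many such pairs. So, almost surely, for every pair, if $x_k\in V$ infinitely often then $(x_k,x_k^E)\in V\times V'$ infinitely often.

For $\bar x$ and $x$ as in the statement, a subsequence of $(x_k,x_k^E)$ therefore converges to $(\bar x,x)$. Whether or not $x_k^E$ is acceptable, (2.1) and Step 5 give

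$$f(\bar x)\le f(x_{k+1})\le f(x_k^E)+\tfrac12\nu\epsilon_k\|x_k^E-x_k\|.$$

Pass to the limit along the subsequence. □

**Lemma 3.4** *With probability one, if $\{f(x_k)\}$ is bounded below, then $\epsilon_\infty=0$.*

*Proof* For an open ball $V$ with rational center and radius, let $\Gamma_V$ be the support of the distribution of $\nabla f(Y)$, with $Y$ uniform on $V$. This set is compact and contains $\nabla f(y)$ for almost every $y\in V$. By [7, Theorem 2.5.1], $\partial f(x)$ is the convex hull of the limits of gradients along sequences that converge to $x$ and avoid any prescribed null set. Hence $\partial f(x)\subseteq\operatorname{conv}\Gamma_V$ for $x\in V$.

Consider a pair $(V,\epsilon)$ such that

$$\epsilon\in\{\psi^i\epsilon_0:i\in\mathbb N\},\qquad\operatorname{diam}V\le\epsilon,\qquad\operatorname{dist}(0,\operatorname{conv}\Gamma_V)\le\tfrac12\nu\epsilon.\tag{3.3}$$

By Carathéodory's theorem, some convex combination of $n+1$ points of $\Gamma_V$ has norm at most $\nu\epsilon/2$. Suppose that $x_k\in V$ and $\epsilon_k=\epsilon$. Then $V\subseteq\mathbb B_\epsilon(x_k)$. With conditional probability at least a positive number depending only on $(V,\epsilon)$, each gradient in Step 6 lies within $\nu\epsilon/2$ of the corresponding point, and the radius is reduced. Thus, almost surely, for each of the countably many pairs (3.3), only finitely many $k$ satisfy both $x_k\in V$ and $\epsilon_k=\epsilon$.

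Take a run on which this property and Lemma 3.3 hold. Suppose that $\{f(x_k)\}$ is bounded below and $\epsilon_\infty>0$. Then $\epsilon_k=\epsilon_\infty$ for large $k$. Either infinitely many iterates lie in $\mathbb B_{1/\epsilon_\infty}(x_0)$, or all late steps satisfy the first condition in (2.1), in which case $\sum_k\|x_{k+1}-x_k\|<\infty$. In both cases there is a cluster point $\bar x$.

By (3.2) and the Clarke sum rule, $\operatorname{dist}(0,\partial f(\bar x))\le\nu\epsilon_\infty/2$. A small rational ball $V$ containing $\bar x$ then satisfies (3.3) with $\epsilon=\epsilon_\infty$ and is visited infinitely often. This is a contradiction. □

*Proof (Theorem 3.1)* Each round of a box search is finite and contains an evaluation, so Step 4 terminates. The gradients in Step 6 exist almost surely. Hence the algorithm is well defined. Part (a) follows from Lemmas 3.3 and 3.4.

For (b), let $\mathcal F$ be a finite set of labels, and let $\xi_k$ be the indicator that the label drawn in iteration $k$ belongs to $\mathcal F$. The strong law for bounded martingale differences gives

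$$\frac1k\sum_{i<k}\big(\xi_i-\mathbb E[\xi_i\mid\text{past}]\big)\to0.\tag{3.4}$$

Almost surely, this holds for all of the countably many sets $\mathcal F$ at once. Fix a run with bounded iterates on which (3.4) and Lemmas 3.3 and 3.4 hold.

The set of cluster points is nonempty and compact. Each of its members is a local minimizer with value $f_*$, and so has a label as in Lemma 3.2. The interiors of the boxes of finitely many of these labels cover the cluster set. Let $\mathcal F$ be this finite set of labels.

For large $k$, the iterate $x_k$ lies in one of their boxes. The conditional expectation of $\xi_k$ is then at least the smallest $\pi$-mass of a label in $\mathcal F$. By (3.4), there is $c_1>0$ such that, for every large $k$, some search in $\mathcal F$ has made at least $c_1k$ evaluations before iteration $k$.

Let $j$ be the last round that this search has completed. Rounds $0,\dots,j+1$ take $O(2^{5nj})$ evaluations, uniformly over $\mathcal F$. Hence $2^j\ge c_2k^{1/(5n)}$ for some $c_2>0$ independent of $k$.

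Since $\epsilon_k\to0$, there is $k_0$ such that, from iteration $k_0$ on, all points of the boxes in $\mathcal F$ satisfy the second condition in (2.1). Round $j$ cannot begin before iteration $j$, and $j\ge k_0$ for large $k$. So every point evaluated in that round was acceptable. By Lemma 3.2 and the monotonicity of $\{f(x_k)\}$,

$$f(x_k)-f_*\le2\cdot2^{-2^j}\le\delta_k^2$$

for a suitable $c>0$ and all large $k$.

It remains to bound the stationarity measure, which we do by the usual argument of Ekeland [16]. For large $k$, the iterate $x_k$ is at distance less than $\rho/2$ from a cluster point. By (3.2), $f\ge f_*$ on $\mathbb B_{\rho/2}(x_k)$. Let $y$ minimize $f+\delta_k\|\cdot-x_k\|$ over this ball. Then

$$\delta_k\|y-x_k\|\le f(x_k)-f_*\le\delta_k^2.$$

So $\|y-x_k\|\le\delta_k$, and $y$ is interior to the ball for large $k$. The optimality condition at $y$ gives $\operatorname{dist}(0,\partial f(y))\le\delta_k$, and $\partial f(y)\subseteq\partial_{\delta_k}f(x_k)$.

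The bound on evaluations follows because each iteration uses at most $B+n+4$ of them. □

The box search also gives a result that needs neither gradients nor randomness.

**Corollary 3.5** *For each $n$ there is one deterministic algorithm, using only function values, with the following property. Let $f$ be locally Hölder continuous, satisfy Assumption 2.2, and attain its infimum. Then there is $c>0$, depending on $f$, such that for all large $k$ the least of the first $k$ values seen is at most $\min f+\exp(-ck^{1/(5n)})$.*

*Proof* Number the labels $0,1,2,\dots$. At step $k\ge1$, advance search $i$ by one evaluation, where $2^i$ is the largest power of two dividing $k$. Search $i$ receives at least $k2^{-i-1}-1$ of the first $k$ steps. Apply Lemma 3.2 at a global minimizer, and count rounds as in the proof of Theorem 3.1. □

## 4 Conclusion

A fixed number of additional evaluations per iteration strengthens the guarantee of Curtis and Que. With probability one, cluster points are local minimizers for every locally Lipschitz objective. For objectives definable in any o-minimal structure, bounded runs also reach accuracy $\eta$ in value with $O(\log^{5n}(1/\eta))$ evaluations.

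The theorem concerns the safeguarded method and gives no rate for the unmodified algorithm of [9]. It is asymptotic: the constants, including the share of iterations given to a suitable label, can be extremely large. We have run no numerical experiments and make no claim of practical efficiency. The rate is for objective values and stationarity, and we do not assert that the iterates converge. We also do not claim that the exponent $5n$ is optimal. Whether an exponent independent of $n$ is possible for this class remains open.

## References

1. Attouch H, Bolte J (2009) On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math Program 116:5–16
2. Bangham JA, Chardaire P, Pye CJ, Ling PD (1996) Multiscale nonlinear decomposition: the sieve decomposition theorem. IEEE Trans Pattern Anal Mach Intell 18:529–539
3. Burke JV, Curtis FE, Lewis AS, Overton ML, Simões LEA (2018) Gradient sampling methods for nonsmooth optimization. arXiv:1804.11003
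4. Burke JV, Lewis AS, Overton ML (2005) A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. SIAM J Optim 15:751–779
5. Charisopoulos V, Davis D (2022) A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611
6. Chzhen E, Schechtman S (2026) On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060
7. Clarke FH (1983) Optimization and Nonsmooth Analysis. Wiley
8. Coste M (2000) An Introduction to O-minimal Geometry. Istituti Editoriali e Poligrafici Internazionali, Pisa
9. Curtis FE, Que X (2015) A quasi-Newton algorithm for nonconvex, nonsmooth optimization with global convergence guarantees. COR@L Technical Report 14T-002-R1, Lehigh University
10. Davis D, Jiang L (2022) A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064
11. Davis D, Drusvyatskiy D, Lee YT, Padmanabhan S, Ye G (2021) A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. arXiv:2112.06969
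12. van den Dries L (1998) Tame Topology and O-minimal Structures. Cambridge University Press
13. van den Dries L, Miller C (1994) On the real exponential field with restricted analytic functions. Israel J Math 85:19–56
14. van den Dries L, Miller C (1996) Geometric categories and o-minimal structures. Duke Math J 84:497–540
15. Durrett R (2019) Probability: Theory and Examples, 5th edn. Cambridge University Press
16. Ekeland I (1974) On the variational principle. J Math Anal Appl 47:324–353
17. Gebken B, Ulbrich M (2026) Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236
18. Greenstein D, Hallak N (2026) Achieving directional-stationarity from a single random direction step. arXiv:2605.22045
19. Kiwiel KC (2007) Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization. SIAM J Optim 18:379–388
20. Kong S, Lewis AS (2024) Lipschitz minimization and the Goldstein modulus. arXiv:2405.12655
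21. Kornowski G (2026) The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780
22. Levin LA (1973) Universal sequential search problems. Probl Inf Transm 9:265–266
23. Lewis AS, Pirani FM (2026) Strong growth and Goldstein subgradients in piecewise smooth optimization. arXiv:2608.20642
24. Lewis AS, Wylie CJS (2019) A simple Newton method for local nonsmooth optimization. arXiv:1907.11742
25. Saks M, Seshadhri C (2010) Local monotonicity reconstruction. SIAM J Comput 39:2897–2926
26. Solis FJ, Wets RJB (1981) Minimization by random search techniques. Math Oper Res 6:19–30
27. Strongin RG, Sergeyev YD (2000) Global Optimization with Non-Convex Constraints. Kluwer
28. Zhang J, Lin H, Jegelka S, Sra S, Jadbabaie A (2020) Complexity of finding stationary points of nonconvex nonsmooth functions. In: Proceedings of the 37th International Conference on Machine Learning
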